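# The limit set of a weighted empirical distribution beyond James's integral condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular weight functions $w$, James (1975) found the integral condition under which the weighted uniform empirical process, normalized as in the law of the iterated logarithm, is relatively compact with limit set $K_w=\{wf:f\in K\}$, where $K$ is Finkelstein's set. We determine how far this description of the limit set extends. For every weight bounded on interior intervals, the limit set is almost surely either empty or $\alpha K_w^0$, where $0\le\alpha\le1$ and $K_w^0$ consists of the members of $K_w$ that tend to zero at the endpoints. All of these possibilities occur. If $t(1-t)w^2(t)$ grows more slowly than every power of $\log[1/(t(1-t))]$, an explicit integral defines a number $\kappa$ such that the limit set is $(1-\kappa)^{1/2}K_w^0$ when $\kappa<1$ and is empty when $\kappa>1$. No radius $\alpha<1$ is possible when $t(1-t)w^2(t)=O(\log\log[1/(t(1-t))])$. Every radius in $(0,1)$ is attained by a smooth weight once this bound is relaxed by any factor tending to infinity.

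*AMS subject classifications.* Primary 60F15; secondary 60G15, 62G30.

*Key words and phrases.* Law of the iterated logarithm, weighted empirical process, cluster set, small ball probability.

## 1. Introduction

James's (1975) functional law of the iterated logarithm concerns the empirical distribution functions $F_n$ of independent variables $X_1,X_2,\dots$, uniform on $[0,1]$. Put
$$G_n(t)=\frac{n^{1/2}[F_n(t)-t]}{(2\log\log n)^{1/2}},\qquad U_n=wG_n .$$
Let $K$ consist of the absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int_0^1f'^2\le1$. Finkelstein (1971) proved that almost surely $\{G_n\}$ is relatively compact in the supremum norm $\|\cdot\|$, with limit set $K$. James assumed that $t^{1/2}w(t)$ increases near 0, made the symmetric assumption near 1, and took $w$ bounded in between. He proved that $\{U_n\}$ is almost surely relatively compact with limit set $K_w=\{wf:f\in K\}$ if
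$$\int_0^1\frac{w^2(t)}{\log\log[1/(t(1-t))]}\,dt<\infty,$$
and almost surely unbounded otherwise.

An unbounded sequence can still have limit points. We ask what they are when both the integral condition and the monotonicity are dropped. A *weight* will be any function $w:[0,1]\to[0,\infty)$ that is bounded on compact subintervals of $(0,1)$. Write $\mathcal C(w)$ for the set of bounded functions that are uniform limits of subsequences of $\{U_n\}$, and let
$$K_w^0=\{wf:\ f\in K,\ w(t)f(t)\to0\text{ as }t\to0\text{ and as }t\to1\}.$$
We show that, for every weight, $\mathcal C(w)$ is either empty or of the form $\alpha K_w^0$.

To compute the radius $\alpha$, use the coordinates
$$x=\log\frac t{1-t},\qquad c(x)=[t(1-t)]^{1/2}w(t).$$
Let $\chi(u)=e^{-u}/u$, with $\chi(\infty)=0$. For $v:\mathbb R\to(0,\infty]$ define
$$\hat v(x)=\inf_{|y-x|<1}\{v(y)+|x-y|\},\qquad \Phi(v)=\frac14\int_{-\infty}^\infty\chi(\hat v(x))\,dx .$$
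The function $\hat v$ is upper semicontinuous, so the integral makes sense. Set $v_{T,\varepsilon}(y)=\varepsilon\log T/c^2(y)$ for $|y|\le T$ and $v_{T,\varepsilon}(y)=\infty$ otherwise, and put
$$\kappa=\lim_{\varepsilon\downarrow0}\ \liminf_{T\to\infty}\frac{\Phi(v_{T,\varepsilon})}{\log T}\in[0,\infty].\tag{1.1}$$
Under the growth condition
$$c(x)=O(|x|^\delta)\quad\text{as }|x|\to\infty,\quad\text{for every }\delta>0,\tag{1.2}$$
we prove that $\alpha=(1-\kappa)^{1/2}$ if $\kappa<1$, and that there are no limit points if $\kappa>1$.

This locates the growth rate at which the limit set can first shrink without disappearing. If $c^2(x)=O(\log|x|)$, the limit set is $K_w^0$ or empty, and a series test decides which (Corollary 1). If that bound is multiplied by any function tending to infinity, smooth weights produce every $\alpha\in(0,1)$ (Corollary 2). The formula for $\alpha$ can fail if (1.2) is assumed for only one $\delta$. For much larger weights, the existence of a limit point can even depend on whether a parameter is rational.

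Goodman, Kuelbs and Zinn (1981) treated weighted empirical processes by Banach space methods. Kuelbs (1981) and de Acosta and Kuelbs (1983) studied cluster sets without compactness. The closest work is that of Alexander (1989a, b). For Banach space valued summands with weak mean zero and weak second moments, he showed that the cluster set is empty or a multiple of the canonical ball, with radius determined by a series of probabilities. He constructed vectors realizing each radius, and gave a regularity condition excluding radii below 1. The form of our first assertion, and the use of a convergence exponent to prove it, are taken from him.

In the present setting, however, weak second moments force $c$ to be bounded. By Corollary 1, every weight with a radius below 1 therefore lies outside Alexander's hypotheses. Without second moments, and with other normalizations, cluster sets need not be ellipsoids at all; see Einmahl and Kuelbs (2001, 2014).

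Formula (1.1) rests on an estimate for the probability that the Ornstein–Uhlenbeck process stays in a symmetric tube of arbitrary shape (Lemma 3.1). For wide tubes, $\Phi$ resembles the integrals of Chibisov (1964) and O'Reilly (1974). For narrow regular tubes, it resembles the integral in weighted small ball estimates such as those of Berthet and Shi (2000). We need an estimate that is uniform over all tubes and has the exact constant $\frac14$, at the price of a dilation of the tube.

Section 2 reduces the problem to a single exponent, and Section 3 evaluates that exponent. The theorem and the examples are in Section 4.

## 2. Preliminaries

Write $S_n(t)=n[F_n(t)-t]$, $L_n=\log\log n$ and $a_n=(2nL_n)^{1/2}$, so that $G_n=S_n/a_n$. The variables $t$ and $x$ are always related as in Section 1. In particular,
$$e^{-|x|}/4\le t(1-t)\le t\wedge(1-t)\le e^{-|x|}.$$
If $B$ is a Brownian bridge, then $Z(x)=B(t)/[t(1-t)]^{1/2}$ is the stationary Gaussian Markov process with covariance $e^{-|x-y|/2}$.

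We use the following known inequalities, in which $z>0$ and $C$ is an absolute constant. By Lemma 2.4 of James (1975),
$$P\Big(\sup_{t\le b}|S_n(t)|>z\Big)\le2\exp\Big(-\frac{z^2}{8nb+2z}\Big),\qquad b\le\tfrac12.\tag{2.1}$$
Covering $[0,1]$ by overlapping intervals of length $2b$ gives
$$P\Big(\sup_{|t-u|\le b}|S_n(t)-S_n(u)|>2z\Big)\le\frac4b\exp\Big(-\frac{z^2}{16nb+2z}\Big),\qquad b\le\tfrac14.\tag{2.2}$$
By Komlós, Major and Tusnády (1975), for each $n$ the process $S_n$ can be coupled with a bridge $B$ so that
$$P(\|S_n-n^{1/2}B\|>C\log n+z)\le Ce^{-z/C}.\tag{2.3}$$
The usual Gaussian tail bound gives
$$P\Big(\sup_{0\le x\le1}Z^2(x)>z\Big)\le Ce^{-z/C}.\tag{2.4}$$
Finally, the Gaussian correlation inequality (Royen, 2014) says that $\mu(D\cap E)\ge\mu(D)\mu(E)$ when $\mu$ is a centered Gaussian measure and $D,E$ are closed symmetric convex sets.

The number $\kappa$ is unchanged if $w$ is multiplied by a function bounded away from 0 and $\infty$. It is also unchanged if $w$ is replaced by $w\vee1$. Indeed, $\Phi(v\wedge v')\le\Phi(v)+\Phi(v')$, and for the weight 1 we have $c^2(x)\le e^{-|x|}$, so that $\Phi(v_{T,\varepsilon})\to0$. **In the rest of this section and in Section 3 we assume $w\ge1$.**

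Put $\|g\|_w=\|wg\|$. For right-continuous processes $g$ this is measurable. It equals $\sup_q q\sup_{\{w>q\}}|g|$ over positive rationals $q$, and each set $\{w>q\}$ has a countable subset that is dense in it from the right.

Let $J(f)=\int_0^1f'^2$. Let $H_w$ be the space of absolutely continuous $f$ with $J(f)<\infty$ and $wf\to0$ at both endpoints. With $I_k=[2^k,2^{k+1})$, define for $f\in H_w$
$$p_k(f,\varepsilon)=P(\|G_n-f\|_w<\varepsilon\text{ for some }n\in I_k),$$
$$\gamma(f)=\inf_{\varepsilon>0}\ \sup\Big\{\beta\in\mathbb R:\sum_kk^{-\beta}p_k(f,\varepsilon)=\infty\Big\}\in[-\infty,1].$$

The first lemma is due in essence to Kesten (1970); compare Proposition 3.4 of Einmahl and Kuelbs (2014). We include the argument because our summands need not lie in a separable Banach space.

**Lemma 2.1.** *If $f\in H_w$ and $\sum_kp_k(f,\varepsilon)=\infty$, then almost surely $\|G_n-f\|_w<2\varepsilon$ infinitely often.*

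**Proof.** Call $n$ a visit if $\|G_n-f\|_w<\varepsilon$. As $n/m\to\infty$, we have $a_m/a_{n-m}\to0$ and $a_n/a_{n-m}\to1$. Hence there is an integer $s\ge3$ such that any two visits $m$ and $n\ge2^{s-1}m$ satisfy
$$\|(S_n-S_m)/a_{n-m}-f\|_w<2\varepsilon .$$
Let $A_k$ be the event that there is a visit in $I_k$ and none from $2^{k+s}$ on. At most $s$ of the $A_k$ occur, so $\sum P(A_k)\le s$.

Let $q_N=P(\|G_l-f\|_w\ge2\varepsilon\text{ for all }l\ge N)$. Restarting the sequence at the first visit in $I_k$ gives $P(A_k)\ge p_k(f,\varepsilon)q_N$ whenever $2^k\ge N$. Thus $q_N=0$ for every $N$. □

**Lemma 2.2.** *The space $H_w$ is separable in $\|\cdot\|_w$, and $\gamma(f)=\gamma(0)-J(f)$ for all $f\in H_w$.*

**Proof.** We first show that
$$\gamma(f)+J(f)=\gamma(f+h)+J(f+h),\qquad f\in H_w,\ h\in C_c^\infty(0,1).\tag{2.5}$$
Split $I_k$ into $\lceil\log k\rceil$ equal intervals. For one of them, $I'$, the probability that $\|G_n-f\|_w<\varepsilon$ for some $n\in I'$ is at least $p_k(f,\varepsilon)/\lceil\log k\rceil$. Let $N$ be the least integer in $I'$, and let $\theta=a_N/N$. As $k\to\infty$, uniformly for $n\in I'$,
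$$n\theta/a_n\to1,\qquad n\theta^2\sim\theta a_n\sim2\log k .$$

For large $k$, the function $R(t)=t+\theta h(t)$ is strictly increasing, and the variables $X_i^*=R^{-1}(X_i)$ have density $1+\theta h'$. Substituting them for the $X_i$ turns $S_n$ into
$$S_n^*(t)=S_n(R(t))+n\theta h(t).$$
The weight is bounded on the support of $h$, and $R(t)=t$ elsewhere. Apply (2.2) with $b=\theta(1+\|h\|)$ and $z=N^{1/2}$, and sum over $n\in I'$. Outside an event of probability $O(e^{-k})$, we get $\|S_n^*/a_n-G_n-h\|_w<\varepsilon$ for all $n\in I'$.

Let $P^*$ be the law under which the observations have density $1+\theta h'$. Let $V$ be the event that $\|G_n-f-h\|_w<2\varepsilon$ for some $n\in I'$. We have shown that
$$P^*(V)\ge p_k(f,\varepsilon)/\lceil\log k\rceil-O(e^{-k}).$$
By integration by parts, the log-likelihood ratio of the first $n$ observations is
$$\sum_{i\le n}\log(1+\theta h'(X_i))=n\int_0^1\log(1+\theta h')-\theta a_n\int_0^1\frac{G_nh''}{1+\theta h'} .$$
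If $n\in I'$ and $\|G_n-f-h\|<2\varepsilon$, this is at most $[\Delta+4\varepsilon\|h''\|+o(1)]\log k$, where
$$\Delta=-J(h)+2\int_0^1(f+h)'h'=J(f+h)-J(f).$$
Decomposing $V$ according to the first $n$ that realizes it, we obtain
$$p_k(f,\varepsilon)\le k^{\Delta+4\varepsilon\|h''\|+o(1)}\,p_k(f+h,2\varepsilon)+O(ke^{-k}).$$
Therefore $\gamma(f)\le\gamma(f+h)+\Delta$. The same inequality for the pair $(f+h,-h)$ gives (2.5).

Now let $f\in H_w$ and $f_\eta=\operatorname{sgn}(f)(|f|-\eta)_+$. This function has compact support in $(0,1)$. Since $|f-f_\eta|\le|f|\wedge\eta$, we have $\|f-f_\eta\|_w\to0$ as $\eta\downarrow0$. Since $f'=0$ almost everywhere on $\{f=0\}$, we also have $J(f-f_\eta)\to0$. Smoothing produces $h_j\in C_c^\infty(0,1)$ with $\|f-h_j\|_w\to0$ and $J(f-h_j)\to0$. Separability follows, because $w$ is bounded on interior intervals.

By its definition, $\gamma$ is upper semicontinuous in $\|\cdot\|_w$. So (2.5) yields
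$$\gamma(f)\ge\limsup\gamma(h_j)=\gamma(0)-J(f),\qquad \gamma(0)\ge\limsup\gamma(f-h_j)=\gamma(f)+J(f).\qquad\square$$

## 3. Behavior at the endpoints

To find $\gamma(0)$ we begin with the Gaussian problem. Put
$$\phi(v)=-\log P(Z^2(x)\le v(x)\text{ for all }x).$$

**Lemma 3.1.** *There is an absolute constant $M$, and for each $\eta>0$ a constant $M_\eta$, with the following property. If $v:\mathbb R\to(0,\infty]$ is bounded away from zero and is infinite outside a bounded set, then*

(i) $\Phi(Mv)\le\phi(v)$;

(ii) $\phi(M_\eta v)\le(1+\eta)\Phi(v)$.

**Proof of (i).** Let $r=Mv$, and start with $D=\{r<\infty\}$. Select $y\in D$ with $r(y)\le2\inf_Dr$, delete from $D$ all $z$ with $|z-y|\le r(z)\wedge1$, and repeat. The selected points are uniformly separated, so the procedure stops. List them as $y_1<\dots<y_m$, and put
$$r_i=r(y_i),\qquad b_i=(r_i/2)\wedge1,\qquad d_i=(y_i-y_{i-1})\wedge2,\qquad d_1=d_{m+1}=2 .$$
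The construction gives $|y_i-y_j|\ge b_i\vee b_j$ for $i\ne j$.

Each $z$ with $r(z)<\infty$ has an index $i$ with $r_i\le2r(z)$ and $|z-y_i|\le r(z)\wedge1$. Consequently
$$\chi(\hat r(x))\le\max_{i:\,|x-y_i|<2}\chi_i(x),\qquad \chi_i(x)=\chi\big((r_i/2)\vee|x-y_i|\big)\le\frac{e^{-r_i/2}}{b_i\vee|x-y_i|}.$$
Suppose $|x-y_j|<1$ and another selected point $y_i$ lies between $x$ and $y_j$. Then $b_i<1$, so $b_i=r_i/2$, and hence $\chi_j(x)\le\chi_i(x)$. Thus we need only integrate $\chi_i$ over $[y_i-d_i,y_i+d_{i+1}]$ and over $\{1\le|x-y_i|<2\}$. This gives
$$4\Phi(r)\le\sum_ie^{-r_i/2}\big[4+\log(d_i/b_i)+\log(d_{i+1}/b_i)\big].\tag{3.1}$$

Let $\psi(u)=-\log P(Z^2(0)\le u)$. Given the values of $Z$ at $y_1,\dots,y_{i-1}$, the variable $Z(y_i)$ is normal with variance at least $1-e^{-d_i}\ge d_i/3$. A nonzero mean only lowers the probability of a symmetric interval. Hence
$$\phi(v)\ge\sum_i\psi\big(3r_i/(Md_i)\big).$$
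By time reversal, the same holds with $d_{i+1}$ in place of $d_i$. In view of (3.1), it suffices to choose $M$ so that
$$2\psi\big(3\rho/(Md)\big)\ge e^{-\rho/2}[2+\log(d/b)]\qquad\text{for }\rho>0,\quad b=(\rho/2)\wedge1\le d\le2 .$$
For $\rho\le2$ this holds if $M\ge6e^2$, because $2\psi(u)\ge\log(1/u)$. For $\rho>2$ it is enough that $\psi(3\rho/M)\ge2e^{-\rho/2}$. Since $\psi(u)\ge e^{-u}/C$, this holds for $M\ge12$ and all $\rho$ above an absolute constant. Since $\psi(0+)=\infty$, enlarging $M$ covers the remaining $\rho$.

**Proof of (ii).** Fix $\delta\in(0,1)$ with $e^\delta<1+\eta$, and let $M_\eta=2(A^2+A)^2$. Below, $o(1)$ refers to $A\to\infty$ and is uniform in $v$.

The function $\sigma=\hat v\wedge\delta$ is 1-Lipschitz and bounded away from zero. The set $\{v\le\delta/2\}$ is covered by finitely many components of $\{\sigma<\delta\}$, each of length at least $\delta$. Let $(a,b)$ be one of them, and put $Q=\int_a^bdx/\sigma\ge1$.

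Define $x_0=a$, $\sigma_i=\sigma(x_i)$ and $x_{i+1}=(x_i+\sigma_i/2)\wedge b$, stopping at $x_m=b$. On $[x_i,x_{i+1}]$ we have $\sigma_i/2\le\sigma\le3\sigma_i/2$. Every step except possibly the last contributes at least $1/3$ to $Q$, so $m+1\le5Q$. Consider the events
$$E_i=\{|Z(x_i)|\le A^2\sigma_i^{1/2}\},\qquad D_i=\Big\{\sup_{x_i\le x\le x_{i+1}}|Z(x)-e^{-(x-x_i)/2}Z(x_i)|\le A\sigma_i^{1/2}\Big\}.$$
Together they imply $Z^2\le M_\eta\sigma\le M_\eta v$ on $[a,b]$.

The process in $D_i$ is independent of the past at $x_i$. It has the law of $e^{-u/2}W(e^u-1)$, where $W$ is a Brownian motion and $u=x-x_i\le\sigma_i/2$. Thus $P(D_i)=1-o(1)$. Also $P(E_0)=1-o(1)$, since $\sigma_0=\delta$.

Given $E_0\cap\dots\cap E_i$, the variable $Z(x_{i+1})$ has an even log-concave density, because marginals of log-concave densities are log-concave (Prékopa, 1973). This density is nonincreasing on $[0,\infty)$. It gives mass at least $P(D_i)$ to the centered interval of radius $(A^2+A)\sigma_i^{1/2}$. Hence
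$$P(E_{i+1}\mid E_0\cap\dots\cap E_i)\ge P(D_i)\,\frac A{A+1}\,\min\{1,(\sigma_{i+1}/\sigma_i)^{1/2}\}.$$
Since $\sigma_0=\sigma_m$ and $|\sigma'|\le1$,
$$\frac12\sum_i\log_+\frac{\sigma_i}{\sigma_{i+1}}=\frac14\sum_i\Big|\log\frac{\sigma_i}{\sigma_{i+1}}\Big|\le\frac Q4 .$$
By the correlation inequality, all the $E_i$ and $D_i$ hold together with probability at least $\exp\{-(\frac14+o(1))Q\}$. The values of $Q$ for the different components sum to at most $4e^\delta\Phi(v)$.

For the remaining points, let $m_j=\inf\{v(y):j\le y<j+1,\ v(y)>\delta/2\}$. Then $\hat v\le m_j+1$ on $[j,j+1)$. By (2.4), uniformly in $m_j\ge\delta/2$,
$$-\log P\Big(\sup_{[j,j+1]}Z^2\le M_\eta m_j\Big)\le o(1)\,\chi(m_j+1)\le o(1)\int_j^{j+1}\chi(\hat v).$$
Another application of the correlation inequality gives $\phi(M_\eta v)\le(e^\delta+o(1))\Phi(v)$. □

Write $\phi_T(\varepsilon)=\phi(v_{T,\varepsilon})$. Since $Mv_{T,\varepsilon}=v_{T,M\varepsilon}$, the lemma shows that
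$$\kappa=\sup_{\varepsilon>0}\ \liminf_{T\to\infty}\phi_T(\varepsilon)/\log T .\tag{3.2}$$

**Lemma 3.2.** *If (1.2) holds, then $\gamma(0)\le1-\kappa$.*

**Proof.** Fix $\varepsilon,\delta>0$. Let $T=k/4$, and let $\|g\|_{w,T}$ be the supremum of $w|g|$ over $|x|\le T$. In this range $w=O(ke^{k/8})$. Use (2.3) with $z=k^2$. For each $m\le2^{k+1}$, outside an event of probability $O(e^{-k})$,
$$\|S_m-m^{1/2}B\|_{w,T}\le2^{k/2}.\tag{3.3}$$
By (1.2) and (2.4), $\|B\|_{w,T}=\sup_{|x|\le T}c|Z|$ is at most $k^{\delta/2}$ with probability tending to one. So for large $k$,
$$P(\|S_m\|_{w,T}\le\varepsilon a_{2^k})\ge\tfrac12\qquad\text{for all }m\le2^kk^{-\delta}.$$

Split $I_k$ into $\lceil k^\delta\rceil$ equal intervals, and let $N$ be the last integer in one of them. Stop at the first $n$ in that interval with $\|G_n\|_w<\varepsilon$. By independence of the increments, the probability that such an $n$ exists is at most $2P(\|S_N\|_{w,T}\le2\varepsilon a_N)$. Applying (3.3) again, with $L_N\sim\log T$, we get
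$$p_k(0,\varepsilon)\le2\lceil k^\delta\rceil\big[\exp\{-\phi_{k/4}(20\varepsilon^2)\}+O(e^{-k})\big].$$
If $\kappa'<\kappa$ and $\varepsilon$ is small, (3.2) makes this $O(k^{\delta-\kappa'})$. Hence $\gamma(0)\le1+\delta-\kappa'$. □

The opposite bound must also control the extreme observations, where Gaussian approximation fails. We shall see that, for most dyadic sample sizes, $c$ is small in the region where they fall.

**Lemma 3.3.** *If (1.2) holds and $\kappa<1$, then $\gamma(0)\ge1-\kappa$.*

**Proof.** Fix $\varepsilon>0$ and $0<\delta<(1-\kappa)/3$. A number $\varepsilon'>0$, depending only on these two, will be chosen at the end. By (3.2), there are arbitrarily large $T$ such that, with $L=\log T$,
$$\phi_T(\varepsilon')\le(\kappa+\delta)L\le L .$$
We consider only such $T$. Lemma 3.1(i) gives $\Phi(Mv_{T,\varepsilon'})\le L$.

Call $y\in[-T,T]$ *high* if $c^2(y)\ge2M\varepsilon'$. An interval $[j,j+1)$ containing a high point contributes at least $\frac14\chi(L/2+1)$ to $\Phi(Mv_{T,\varepsilon'})$. So there are $O(L^2T^{1/2})$ such intervals. It follows that at least $T/3$ integers $k\in[T/2,T]$ satisfy, with $n=2^k$,
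$$c^2(x)<2M\varepsilon'\qquad\text{whenever }\big||x|-\log n\big|\le L^2.\tag{3.4}$$
Here we used $\log n+L^2<T$. Fix such a $k$, and note that $L_n\sim L$.

Let $s=\delta L/n$. Replace each of $X_1,\dots,X_n$ that falls outside $(s,1-s)$ by an independent variable uniform on $(s,1-s)$. Let $\nu$ be the number of replacements, and let $S_n'$ be the process obtained in place of $S_n$. Then $\|S_n'-S_n\|\le\nu$. Moreover, $S'_n$ has the law of $S_n$ conditioned on an event of probability $(1-2s)^n=T^{-2\delta+o(1)}$.

For a suitable $A=A(\delta)\ge1$, each of the following statements fails with probability $O(T^{-2})$:
$$\nu\le4L;\qquad \|S_n-n^{1/2}B\|\le T^2;\qquad |S_n(t)|\le A[Lnt(1-t)]^{1/2}\ \text{ on }[s,1-s].$$
The first bound follows from $Ee^\nu\le e^{(e-1)L}$, and the second from (2.3). For the third, apply (2.1) at both ends on $O(T)$ dyadic intervals, using $ns=\delta L$. Thus, with probability at least $\frac12T^{-\kappa-\delta}$, all three hold and also $c^2Z^2\le\varepsilon'L$ on $[-T,T]$. On this event we estimate
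$$u(t)=\frac{w(t)|S_n'(t)|}{a_n}=\frac{c(x)|S_n'(t)|}{[2L_n\,nt(1-t)]^{1/2}}$$
in three ranges.

(a) If $|x|<\log n-L^2$, then $nt(1-t)\ge e^{L^2}/4$ and $c(x)=O(T)$. So
$$u(t)\le(\varepsilon')^{1/2}+O(T^3e^{-L^2/2}).$$

(b) Suppose $\big||x|-\log n\big|\le L^2$. For $t\in[s,1-s]$ we have $nt(1-t)\ge\delta L/2$, and so
$$|S_n'(t)|\le\big(A+4(2/\delta)^{1/2}\big)[Lnt(1-t)]^{1/2}.$$
For other $t$ the same bound holds, since $|S_n'(t)|=n(t\wedge(1-t))\le\delta L$. By (3.4), $u(t)\le A'(\varepsilon')^{1/2}$, where $A'$ depends only on $\delta$.

(c) If $|x|>\log n+L^2$, then again $|S_n'(t)|=n(t\wedge(1-t))$. So
$$u(t)\le c(x)(ne^{-|x|})^{1/2}=O(Te^{-L^2/2}).$$

Choose $\varepsilon'$ so that $(1+A')(\varepsilon')^{1/2}<\varepsilon$. Then $\|u\|<\varepsilon$ for large $T$. Hence $p_k(0,\varepsilon)\ge T^{-\kappa-3\delta-o(1)}$ for at least $T/3$ integers $k\in[T/2,T]$. Therefore $\sum k^{-\beta}p_k(0,\varepsilon)=\infty$ for every $\beta<1-\kappa-3\delta$. □

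## 4. The theorem

We return to arbitrary weights, that is, nonnegative functions bounded on interior intervals.

**Theorem.** (i) *For every weight $w$, the set $\mathcal C(w)$ almost surely equals a nonrandom set. This set is either empty or $\alpha K_w^0$ for some $\alpha\in[0,1]$.*

(ii) *Suppose that (1.2) holds, and let $\kappa$ be given by (1.1). Then almost surely*
$$\mathcal C(w)=(1-\kappa)^{1/2}K_w^0\quad\text{if }\kappa<1,\qquad\qquad \mathcal C(w)=\emptyset\quad\text{if }\kappa>1 .$$
*If $\kappa=1$, then $\mathcal C(w)$ is $\{0\}$ or empty.*

**Proof.** By Finkelstein's theorem, almost surely every subsequence along which $wG_n$ converges has a further subsequence along which $G_n\to f\in K$ uniformly. Along it, $(w\vee1)G_n\to(w\vee1)f$. Conversely, the latter convergence implies $wG_n\to wf$. Passing to $w\vee1$ affects neither (1.2), nor $\kappa$, nor the condition that $wf\to0$ at the endpoints. So we may assume $w\ge1$, and every limit point has the form $wf$ with $f\in K$.

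Such an $f$ belongs to $H_w$. Indeed, $U_n(t)=-(n/a_n)tw(t)$ for $t<\min_{i\le n}X_i$, and $n/a_n\to\infty$. The existence of a bounded subsequence therefore forces $tw(t)\to0$ as $t\to0$. Then every $U_n$ tends to zero at 0, and so does every uniform limit. The other endpoint is treated in the same way.

Let $\Gamma$ be the set of $f\in H_w$ such that $\sum_kp_k(f,\varepsilon)=\infty$ for all $\varepsilon>0$. It is closed in $H_w$. Lemma 2.1, applied to a countable dense subset of $\Gamma$, gives $w\Gamma\subset\mathcal C(w)$ almost surely. By separability, $H_w\setminus\Gamma$ is covered by countably many open balls whose series converge. The Borel–Cantelli lemma then gives $\mathcal C(w)=w\Gamma$ almost surely.

By Lemma 2.2,
$$\{f\in H_w:J(f)<\gamma(0)\}\subset\Gamma\subset\{f\in H_w:J(f)\le\gamma(0)\}.$$
If $\gamma(0)>0$, the second inclusion is an equality because $\Gamma$ is closed, and so $\alpha=\gamma(0)^{1/2}$. If $\gamma(0)=0$, then $\Gamma\subset\{0\}$. If $\gamma(0)<0$, then $\Gamma$ is empty. This proves (i), and (ii) follows from Lemmas 3.2 and 3.3. □

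We next give two classes of weights for which the limit set cannot shrink without disappearing. For integers $j$, put $c_j=\sup\{c(x):j\le x<j+1\}$.

**Corollary 1.** *Assume one of the following:*

(a) *$c^2(x)=O(\log|x|)$ as $|x|\to\infty$;*

(b) *(1.2) holds, and $w$ is nonincreasing near 0 and nondecreasing near 1.*

*Then $\mathcal C(w)=K_w^0$ almost surely if*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{|j|\le T}\chi\Big(\frac{\varepsilon\log T}{c_j^2}\Big)=0\qquad\text{for every }\varepsilon>0,\tag{4.1}$$
*and $\mathcal C(w)=\emptyset$ almost surely otherwise.*

**Proof.** Denote the sum by $\Sigma_T(\varepsilon)$. For large $T$ we have $\Phi(v_{T,\varepsilon})\le\Sigma_{T+1}(\varepsilon/2)$, so (4.1) implies $\kappa=0$.

Suppose that (4.1) fails for some $\varepsilon$. We show that $\kappa=\infty$. Put $u_j=\log T/c_j^2$ and $v=v_{T+2,\varepsilon'}$. It suffices to prove that
$$\Phi(v)\ge A(\varepsilon')[\Sigma_T(\varepsilon)-1]\quad\text{for large }T,\qquad\text{where }A(\varepsilon')\to\infty\text{ as }\varepsilon'\downarrow0 .$$

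In case (a), there is $u_*>0$ with $u_j\ge u_*$ for $|j|\le T$. Some point of $[j,j+1)$ has $v\le4\varepsilon'u_j$, so
$$\int_j^{j+1}\chi(\hat v)\ge\int_0^{1/2}\chi(4\varepsilon'u_j+z)\,dz .$$
The ratio of the right side to $\chi(\varepsilon u_j)$ tends to infinity as $\varepsilon'\downarrow0$, uniformly in $u_j\ge u_*$. On bounded ranges of $u_j$, this is because $\chi$ is not integrable at 0. For large $u_j$, it is because $\chi(\varepsilon u/2+1/2)/\chi(\varepsilon u)\to\infty$ as $u\to\infty$. Now sum over $j$.

In case (b), note that $\log[t(1-t)]$ is 1-Lipschitz in $x$. So for large $|j|$, we have $c^2\ge e^{-2}c_j^2$ throughout the adjacent unit interval farther from the origin. On that interval, if $15\varepsilon'\le\varepsilon$,
$$\chi(\hat v)\ge\chi(15\varepsilon'u_j)\ge\frac{\varepsilon}{15\varepsilon'}\,\chi(\varepsilon u_j).$$
The finitely many other $j$ contribute $o(1)$ to $\Sigma_T(\varepsilon)$. □

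**Remark 1.** If $c$ is bounded, then $K_w^0=K_w$, because $f^2(t)=o(t(1-t))$ at the endpoints for $f\in K$. Under James's monotonicity assumptions, $c$ has finite limits at $\pm\infty$. Corollary 1 then gives the limit set $K_w$ if both limits vanish, whether or not his integral converges, and the empty set otherwise. The wider class in Remark 3 of his paper also satisfies (a).

The rate in (a) cannot be improved.

**Corollary 2.** *Let $0<\alpha<1$, and let $\omega(x)\to\infty$ as $x\to\infty$. There is a weight $w\ge1$, infinitely differentiable on $(0,1)$, such that $c^2(x)\le\omega(|x|)\log|x|$ for large $|x|$ and*
$$\mathcal C(w)=\alpha K_w^0\qquad\text{almost surely.}$$

**Proof.** We use the elementary estimate
$$\frac12\int_0^1\chi(r+z)\,dz=\frac12\log_+\frac1r+O(1),\qquad\text{uniformly in }r>0.\tag{4.2}$$
Its left side is the contribution to $\Phi(v)$ of an isolated point at which $v=r$.

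Let $\kappa_0=1-\alpha^2$. Choose a large $\ell_1$ and a nondecreasing function $b(\ell)\to\infty$ such that, for $\ell\ge\ell_1$,
$$1\le b(\ell)\le\log\ell,\qquad 2e^{2b(\ell)}\le\inf\{\omega(x):x\ge e^\ell-1\}.$$
Define
$$b_j=b(\ell_j),\qquad \ell_{j+1}=\ell_j+b_j/\kappa_0,\qquad x_j=e^{\ell_j}.$$
Let $g_j\ge0$ be smooth and supported in $|x-x_j|\le e^{-2b_j}$, with maximum $g_j(x_j)=\ell_je^{2b_j}$. Define $w$ by
$$c^2(x)=t(1-t)+\sum_jg_j(x).$$
The required bound holds. So does (1.2), since $c^2=O(\log^3|x|)$. By the invariance properties noted in Section 2, we may drop the term $t(1-t)$ when computing $\kappa$.

Fix $\varepsilon$, put $L=\log T$, and let $m$ be the number of $j$ with $\ell_j\le L$. Then
$$\sum_{j\le m}b_j=\kappa_0L+O(\log L),\qquad b_{m+1}=O(\log L),\qquad m=o(L).$$
Only the bumps with $j\le m+1$ can meet $[-T,T]$. On the support of such a $g_j$ we have $v_{T,\varepsilon}\ge r_j:=\varepsilon e^{-2b_j}/2$. Its contribution to $\Phi(v_{T,\varepsilon})$ is therefore at most
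$$\frac{e^{-2b_j}}{2r_j}+\frac12\int_0^1\chi(r_j+z)\,dz=b_j+O(1).$$

In the other direction, fix $\eta\in(0,1)$. If $\eta L\le\ell_j\le L$, then $v_{T,\varepsilon}(x_j)\le\varepsilon e^{-2b_j}/\eta$. By (4.2), the interval $(x_j-1,x_j+1)$ contributes at least $b_j-O(1)$. These intervals are disjoint, so
$$(1-\eta)\kappa_0L-o(L)\le\Phi(v_{T,\varepsilon})\le\kappa_0L+o(L).$$
Hence $\kappa=\kappa_0$, and the theorem applies. □

**Remark 2.** *For each $\delta\in(0,1)$, there is a weight with $c(x)=O(|x|^\delta)$ for which the formula in part (ii) is false.*

Let $x_j=\exp(2^j)$, and let $t_j$ correspond to $x=-x_j$. Take $w=1$ except at the $t_j$, where $c(-x_j)=x_j^\delta$. By (4.2), $\Phi(v_{T,\varepsilon})=\delta2^{j+1}+O(j^2)$ for $x_j\le T<x_{j+1}$. Thus $\kappa=\delta$. We show that $\alpha^2\ge1-3\delta/4$.

Let $x_{j+1}/2\le k\le x_{j+1}$, $N=2^k$ and $\rho=x_{j-1}^{-\delta}$. By the correlation inequality, the event
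$$\|B\|\le1,\qquad |Z(-x_j)|\le\rho,\qquad |Z(-x_i)|\le x_i^{-\delta}\quad(i<j)$$
has probability at least $e^{-O(j)}\rho\prod_{i<j}x_i^{-\delta}=k^{-3\delta/4-o(1)}$. By (2.3), and since $x_j=O(k^{1/2})$, the same lower bound holds with $N^{-1/2}S_N$ in place of $B$ and the three bounds doubled.

Given this event, take $\lfloor\rho^2N\rfloor$ further observations. Since $\rho^2Nt_j\to\infty$, the central limit theorem shows that $S_n(t_j)$ reaches or crosses zero during these steps with probability bounded away from zero. At that moment $|S_n(t_j)|\le1$, so $U_n(t_j)=o(1)$.

By the maximal inequalities of Kolmogorov and Doob, with probability $1-O(1/j)$ we have, throughout these steps,
$$|S_n(t_i)-S_N(t_i)|\le j\rho[Nt_i(1-t_i)]^{1/2}\quad(i<j),\qquad \|S_n-S_N\|\le jN^{1/2}.$$
Away from $\{t_i:i\ge j\}$, this gives $|U_n|=O(jL_n^{-1/2})=o(1)$.

Finally, outside an event of probability $O(e^{-k/4})$, none of the first $2N$ observations lies in $[0,t_{j+1}]$. Then $|U_n(t_i)|\le x_i^\delta(2Ne^{-x_i})^{1/2}=o(1)$ uniformly in $i>j$.

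Thus $p_k(0,\varepsilon)\ge k^{-3\delta/4-o(1)}$ for all these $k$. It follows that $\alpha^2=\gamma(0)\ge1-3\delta/4>1-\kappa$.

**Remark 3.** *The radius $\alpha=0$ occurs, and for large weights the limit set can depend on arithmetic.*

Take integers $N_1\ge16$ and $N_{j+1}\ge\exp\exp\exp N_j$. Put $t_j=1/N_j$ and $n_j=jN_j$. For $\theta\in(\frac12,1)$, let $w=1$ except that
$$w(t_j)=w(\theta t_j)=w_j:=N_j\,a_{n_{j-1}}/n_{j-1},\qquad j\ge2 .$$
Note that $1\le w_j\le N_j$. We claim that $\mathcal C(w)=\{0\}$ if $\theta$ is rational, whereas $\mathcal C(w)=\emptyset$ if $\theta$ is irrational and not a Liouville number.

Suppose $n_{j-1}\le n<n_j$ and $\|U_n\|<1$. Since $nF_n$ takes integer values, both $nt_j$ and $n\theta t_j$ lie at distance less than $a_n/w_j$ from integers. This excludes $n\le N_j/2$, because
$$\frac{w_jnt_j}{a_n}=\frac{n/a_n}{n_{j-1}/a_{n_{j-1}}}\ge1 .$$
So $N_j/2<n<jN_j$. For each $j$ this leaves $O(\log j)$ blocks $I_k$, all with $k\sim\log_2N_j$. Hence $\gamma(0)\le0$ and $\mathcal C(w)\subset\{0\}$.

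Moreover, $a_n/w_j\le N_j^{-1/3}$ for large $j$. So some integer $1\le m\le j$ satisfies $\operatorname{dist}(m\theta,\mathbb Z)\le2N_j^{-1/3}$. If $\theta$ is irrational and not Liouville, this can happen for only finitely many $j$, and the limit set is empty.

If $\theta=p/q$, take $n=qN_j$. By Poisson approximation, the probability that $S_n(t_j)=S_n(\theta t_j)=0$ has a positive limit. Away from $\{t_i,\theta t_i:i\ge j\}$ we have $w\le N_{j-1}=o(L_n^{1/2})$, so $U_n\to0$ uniformly there in probability. With probability tending to one, no observation lies in $[0,t_{j+1}]$. In that case, at $t_i$ and $\theta t_i$ for all $i>j$,
$$|U_n|\le\frac{n/a_n}{n_j/a_{n_j}}\sim(q/j)^{1/2}.$$
Thus $\sum_kp_k(0,\varepsilon)=\infty$ for every $\varepsilon>0$, and $\mathcal C(w)=\{0\}$.

Together with Corollaries 1 and 2, this shows that every alternative in part (i) of the theorem occurs.
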